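# THE EXACT MINIMAX SAMPLE COMPLEXITY OF χ²-ROBUST REINFORCEMENT LEARNING AT LONG HORIZONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study distributionally robust reinforcement learning (DR-RL) with χ² uncertainty sets, given $N$ nominal samples per state–action pair. Its minimax sample complexity has been known up to logarithmic factors. We determine both the logarithm and the leading constant at long horizons. With $S$ states, $A$ actions and $\mathcal{SA}$-rectangular radius $\rho$, the least $N$ that yields an $\varepsilon$-optimal policy with probability $1-\delta$ is
$$N^\star=(1+o(1))\,\frac{\rho\,\log(S^2A/\delta)}{(1-\gamma)^4\varepsilon^2}.$$
This holds for $S\ge6$, $A\ge2$ and $\delta\le10^{-3}$, as $SA/\delta\to\infty$, $(1-\gamma)\varepsilon\to0$ and $(1-\gamma)\log S=o(\min\{\rho,1\})$. For $\mathcal S$-rectangular sets with budget $A\rho$, the numerator becomes $A\rho\log(S^2/\delta)$, under an additional growth condition. The upper bounds come from a likelihood-penalized value iteration, whose guarantees hold for every radius, discount factor and sample size. The lower bounds embed sorting networks in a robust MDP. We also show that the usual plug-in policy can require $3/2$ times the optimal number of samples.

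## 1 INTRODUCTION

A policy trained in a simulator is often deployed under different dynamics. DR-RL guards against this mismatch by maximizing the worst-case return over a set of kernels around the nominal one (Iyengar, 2005; Wiesemann et al., 2013). In an $\mathcal{SA}$-rectangular set, every state–action pair has its own divergence budget. In an $\mathcal S$-rectangular set, the actions at a state share one.

For the χ² divergence, write $H=1/(1-\gamma)$, and let $\beta=\rho$ in the first case and $\beta=A\rho$ in the second. Building on Shi et al. (2023), Anonymous (2026) gives the following bounds on the number of samples per pair:
$$\text{Upper bound: }\ \widetilde O\Big(\frac{H^3+\beta H^4}{\varepsilon^2}\Big),\qquad \text{Lower bound: }\ \Omega\Big(\frac{H^3+\beta H^4}{\varepsilon^2}\Big).\tag{1}$$
The upper bound concerns the plug-in policy, which is optimal for the uncertainty set centered at the empirical kernel. It requires $N\gtrsim H^2\log(SA/\delta)$. The lower bound contains no logarithm, so (1) does not say how the number of states or the confidence level affects $N$. Nor can it distinguish among algorithms that attain the rate. This raises two questions:

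> *How many samples does χ²-robust policy learning need, up to a factor $1+o(1)$? Does the plug-in policy attain this number?*

Our contributions are the following.

- **Upper bounds with leading constant one.** For both rectangularities and every $N\ge1$, our algorithm has statistical error at most
$$\sqrt{(H^3+\beta H^4)\Lambda/N}+7H^2\Lambda/N.$$
For $\mathcal{SA}$-rectangular sets, $\Lambda=L+O(\log(2+L))$ with $L=\log(S^2A/\delta)$. There is no burn-in, and this $\Lambda$ does not depend on $H$, $\rho$ or $N$.
- **Lower bounds with the same constant and logarithm.** These hold against all learners that return stationary randomized policies. In particular, the square in $\log(S^2A/\delta)$ is necessary.
- **Suboptimality of the plug-in policy.** At high confidence it misses the optimal constant by a factor of at least $3/2$. Reaching the optimum therefore requires a different algorithm.

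## 2 RELATED WORK

**Upper Bound: $\mathcal{SA}$-Rectangular Uncertainty Set.** Shi et al. (2023) obtained the per-pair bound $\widetilde O((H^3+\max\{\sqrt\rho,\rho\}H^4)/\varepsilon^2)$. Anonymous (2026), the closest work to this one, removed the square root by a variance-sensitive analysis. For ordinary MDPs, Zurek & Chen (2026) settled the sample complexity up to constants, with plug-in error $37\sqrt{H^3\log(16SA/\delta)/N}$. Our proof for $\mathcal{SA}$-rectangular sets uses their Bellman residual bracketing.

**Upper Bound: $\mathcal S$-Rectangular Uncertainty Set.** The bounds of Li et al. (2025) depend on the smallest positive transition probability. Anonymous (2026) eliminated this dependence. We remove the burn-in from that result and make its constant explicit.

**Minimax Lower Bound.** The lower bounds in (1) are due to Shi et al. (2023) and Anonymous (2026). Zurek & Chen (2026) obtain a factor $\log(SA/\delta)$ for ordinary MDPs. None of these results identifies the leading constant. Our construction keeps the usual Bernoulli exit states and feeds them into median circuits. The high cost of computing majority-like functions from noisy inputs is familiar in query complexity; see Gu et al. (2025).

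## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Notations:** For a distribution $P$ and a function $V$, write $PV=\sum_xP(x)V(x)$. Let $\mathrm{Hel}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Let $\chi^2(Q\|P)=\sum_x(Q(x)-P(x))^2/P(x)$, which is infinite unless $Q\ll P$. The dual formulas and lower bound of Anonymous (2026) use half of this divergence; in that convention, replace our $\rho$ by $2\rho$. Logarithms are natural.

### 3.1 MARKOV DECISION PROCESSES

An MDP has state and action sets $\mathcal S,\mathcal A$ of sizes $S,A$, known rewards $R(s,a)\in[0,1]$, discount factor $\gamma\in(0,1)$ and nominal rows $P_{0,s,a}$. Policies are stationary and may be randomized.

### 3.2 DISTRIBUTIONALLY ROBUST MDPS

The $\mathcal{SA}$-rectangular set imposes $\chi^2(Q_{s,a}\|P_{0,s,a})\le\beta:=\rho$ on each row. The $\mathcal S$-rectangular set imposes $\sum_a\chi^2(Q_{s,a}\|P_{0,s,a})\le\beta:=A\rho$ at each state. Let $V_\pi$ be the worst-case discounted return of $\pi$, and let $V^*=\sup_\pi V_\pi$. Define
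$$\sigma^b_P(V)=\min\{QV:\chi^2(Q\|P)\le b\},\qquad \sigma^b_{s,a}=\sigma^b_{P_{0,s,a}},$$
$$(\mathcal T_\pi V)(s)=\min_{b\in\mathcal B}\sum_a\pi(a|s)\big[R(s,a)+\gamma\sigma^{b_a}_{s,a}(V)\big].\tag{2}$$
Here $\mathcal B=\{(\rho,\dots,\rho)\}$ in the first case and $\mathcal B=\{b\ge0:\sum_ab_a\le\beta\}$ in the second.

The function $V_\pi$ is the fixed point of $\mathcal T_\pi$, and $V^*$ is the fixed point of $\max_\pi\mathcal T_\pi$. Some policy $\pi^*$ attains $V^*$ at every state, and it can be taken deterministic in the $\mathcal{SA}$-rectangular case (Iyengar, 2005; Wiesemann et al., 2013).

**Lemma 1** (Iyengar, 2005; in this form, Shi et al., 2023). *For every $P$, $V$ and $b\ge0$,*
$$\sigma_P^b(V)=\max_{\min V\le\eta\le\max V}\Big\{P(V\wedge\eta)-\sqrt{b\operatorname{Var}_P(V\wedge\eta)}\Big\}.$$

Consequently $\sigma^b_P(V)$ is continuous and convex in $P$. If $V\in[0,H]^{\mathcal S}$, it is also $(H/2)$-Lipschitz in $\sqrt b$.

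**Generative Model.** The learner receives $N$ independent samples from each nominal row, so $SAN$ in total. The empirical rows are denoted by $\widehat P_{s,a}$. Let $N^\star$ be the least $N$ for which some learner achieves $\mathbb P(\|V^*-V_{\widehat\pi}\|_\infty>\varepsilon)\le\delta$ on every MDP with the given $S,A,\gamma,\rho$.

## 4 ALGORITHMS FOR $\mathcal S$- AND $\mathcal{SA}$-RECTANGULAR UNCERTAINTY SETS

We let the adversary move the center of the uncertainty set, at a price proportional to the loss in log-likelihood:
$$\widehat\sigma^b_{s,a}(V)=\min_{P'\in\Delta(\mathcal S)}\big\{\sigma^b_{P'}(V)+\tau\,\mathrm{KL}(\widehat P_{s,a}\|P')\big\}.\tag{3}$$
This is a convex program jointly in $P'$ and the adversarial row. The use of this divergence for pessimistic estimation comes from empirical likelihood (Owen, 2001) and data-driven optimization (Van Parys et al., 2021). For a parameter $L$ specified below, set
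$$\Lambda=L+4\log(L+30)+20,\qquad \tau=7H+\tfrac12\sqrt{(H+\beta H^2)N/\Lambda}.\tag{4}$$

Define $\widehat{\mathcal T}_\pi$ by replacing $\sigma$ with $\widehat\sigma$ in (2), and let $\widehat{\mathcal T}=\max_\pi\widehat{\mathcal T}_\pi$. The algorithm computes $\widehat V_K=\widehat{\mathcal T}^K0$. It returns a policy $\widehat\pi$ with $\widehat{\mathcal T}_{\widehat\pi}\widehat V_K=\widehat{\mathcal T}\widehat V_K$.

### 4.1 $\mathcal{SA}$-RECTANGULAR UNCERTAINTY SET

Take $L=\log(S^2A/\delta)$ and choose $\widehat\pi$ deterministic.

### 4.2 $\mathcal S$-RECTANGULAR UNCERTAINTY SET

Take $L=\log(S^2A^2(N+1)^4/\delta)$. The policy $\widehat\pi$ may be randomized.

### 4.3 CONTRACTION AND CONVERGENCE

The functional (3) is monotone, commutes with adding constants, and lies between $\min V$ and $\max V$. Hence $\widehat{\mathcal T}$ is a $\gamma$-contraction with a fixed point $\widehat V\in[0,H]^{\mathcal S}$, and $\|\widehat V_K-\widehat V\|_\infty\le\gamma^KH$. It follows that
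$$\widehat{\mathcal T}_{\widehat\pi}\widehat V\ge\widehat V-\xi,\qquad \xi:=2\gamma^{K+1}H.\tag{5}$$

## 5 MINIMAX OPTIMALITY

### 5.1 $\mathcal{SA}$-RECTANGULAR UNCERTAINTY SET

**Theorem 1** (Upper bound, separate budgets). *Let $\beta=\rho\ge0$, $\delta\in(0,1)$, $N\ge1$ and $K\ge0$. With probability at least $1-\delta$, the policy of Section 4.1 satisfies*
$$\|V^*-V_{\widehat\pi}\|_\infty\le\sqrt{\frac{(H^3+\beta H^4)\Lambda}{N}}+\frac{7H^2\Lambda}{N}+2\gamma^{K+1}H^2.\tag{6}$$

### 5.2 $\mathcal S$-RECTANGULAR UNCERTAINTY SET

**Theorem 2** (Upper bound, shared budget). *Let $\beta=A\rho\ge0$, $\delta\in(0,1)$, $N\ge1$ and $K\ge0$. With probability at least $1-\delta$, the policy of Section 4.2 satisfies (6), with the value of $L$ given there.*

### 5.3 SAMPLE-COMPLEXITY CONSEQUENCES

**Corollary 1** (Every accuracy level). *Let $0<\varepsilon\le H$. In either model, if $N\ge16(H^3+\beta H^4)\Lambda/\varepsilon^2$ and $8\gamma^{K+1}H^2\le\varepsilon$, then $\widehat\pi$ is $\varepsilon$-optimal with probability at least $1-\delta$.*

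Indeed, the three terms of (6) are then at most $\varepsilon/4$, $7\varepsilon/16$ and $\varepsilon/4$. Thus the upper rate in (1) holds over the whole accuracy range.

### 5.4 LOWER BOUND

Put $m=A$ in the $\mathcal{SA}$-rectangular case and $m=1$ in the $\mathcal S$-rectangular case. Consider any sequence of parameters with $S\ge6$, $A\ge2$, $\delta\le10^{-3}$ and
$$L_0:=\log\frac{S^2m}{\delta}\to\infty,\qquad \frac{\varepsilon}{H}\to0,\qquad \frac{\min\{\beta,1\}H}{\log S}\to\infty.\tag{7}$$
For a fixed positive radius, the last condition says only that $H\gg\log S$.

**Theorem 3** (Lower bound). *Assume (7) and fix $\kappa\in(0,1)$. Far enough along the sequence, every learner using $N\le(1-\kappa)\beta H^4L_0/\varepsilon^2$ samples per pair has $\mathbb P(\|V^*-V_{\widehat\pi}\|_\infty>\varepsilon)>\delta$ on some MDP.*

**Corollary 2** (Exact sample complexity). *Assume (7). For $\mathcal{SA}$-rectangular sets,*
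$$N^\star=(1+o(1))\frac{\rho\log(S^2A/\delta)}{(1-\gamma)^4\varepsilon^2}.$$
*For $\mathcal S$-rectangular sets, if also $\log(A\beta H^4/\varepsilon^2)=o(\log(S/\delta))$, then*
$$N^\star=(1+o(1))\frac{A\rho\log(S^2/\delta)}{(1-\gamma)^4\varepsilon^2}.$$

*Proof.* Theorem 3 gives the lower bounds. For the upper bounds, fix $\kappa>0$, take $N=\lceil(1+\kappa)\beta H^4L_0/\varepsilon^2\rceil$, and take $K$ large. In both cases $\Lambda=(1+o(1))L_0$. Since $\beta H\to\infty$, the first term of (6) is $(1+o(1))\varepsilon/\sqrt{1+\kappa}$. The second is $O(\varepsilon^2/(\beta H^2))=o(\varepsilon)$. ∎

**Proposition 1** (Plug-in policy). *Assume (7) and $\delta\to0$. Let $N=(c+o(1))\beta H^4\log(1/\delta)/\varepsilon^2$ for a fixed $c\in(0,3/2)$. In either model, far enough along the sequence, there is an MDP on which the exact plug-in policy has loss greater than $\varepsilon$ with probability greater than $\delta$.*

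For fixed $S$ and $A$, our algorithm succeeds with any $c>1$ under the conditions of Corollary 2.

## 6 PROOF SKETCH AND TECHNIQUE NOVELTY

**Upper Bound.** A fourth-moment identity shows that moving the nominal row by Hellinger distance $h$ lowers the robust expectation by at most
$$h\sqrt{\beta H^2+4\operatorname{Var}_Q(V)}+3Hh^2,$$
where $Q$ is the worst-case row. This sharpens the decomposition of Anonymous (2026) into an adversarial variance and a term linear in the radius. Applying a slightly convex function to $V^*$ absorbs the variance.

The policy loss then reduces to one underestimation error plus one overestimation error. We bound the first by the least-favorable-pair method of Juditsky & Nemirovski (2009). We bound the second by a localized mixture of likelihood ratios; Agrawal et al. (2021) use such mixtures for related statistics. To decouple $\widehat V$ from the samples, we use the absorbing-state method of Agarwal et al. (2020), refined by residual bracketing in Theorem 1.

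For the sharp constant, the two errors must be bounded jointly. Under $\mathcal{SA}$-rectangularity, only errors in distinct rows matter, and there are at most $S^2A$ relevant pairs. Under $\mathcal S$-rectangularity, the two errors in a single row are negatively correlated.

**Lower Bound.** The learner's choices implement minima of costs, and the adversary's choices implement maxima. A robust MDP can therefore sort. We make one decision depend on the medians of two large groups of states, so that any ambiguous pair, one from each group, can spoil it. This produces $S^2$. The adversary can also force the decision to be repeated, which makes randomization useless.

## 7 CONCLUSION

At long horizons, the per-pair sample complexity of $\mathcal{SA}$-rectangular χ²-robust RL is asymptotically $\rho H^4\log(S^2A/\delta)/\varepsilon^2$. A likelihood penalty attains this value, whereas the plug-in policy in general does not. Our upper bounds hold for all parameters, but we do not claim that their constant is optimal outside (7), for example when $\beta H$ is bounded. We also leave open the $\mathcal S$-rectangular constant without the extra condition in Corollary 2, and the constants for adaptive sampling or history-dependent policies.

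## A NOTATIONS AND ONE-ROW ESTIMATES

Set
$$\lambda=\frac\tau N,\qquad \alpha=\frac1{\tau-6H}\le\frac1H,\qquad \varphi(v)=v-\alpha v(H-v),\qquad W=\varphi(V^*).$$
The map $\varphi:[0,H]\to[0,H]$ is convex, nondecreasing and $(1+\alpha H)$-Lipschitz. It satisfies $0\le v-\varphi(v)\le\alpha H^2/4$. We also use the deterministic functional
$$\overline\sigma^b_P(V)=\min_{P'}\big\{\sigma^b_{P'}(V)+\tau\,\mathrm{Hel}^2(P,P')\big\},$$
and write $\overline\sigma^b_{s,a}$ when $P=P_{0,s,a}$. It is monotone and commutes with adding constants. Thus every operator $\mathcal F$ of the form (2), built from $\sigma$, $\widehat\sigma$ or $\overline\sigma$, satisfies
$$\mathcal FV-\mathcal FV'\le\gamma\max(V-V').\tag{8}$$

The following lemmas are proved in Appendix F.

**Lemma 2** (Hellinger sensitivity). *Let $V\in[0,H]^{\mathcal S}$, let $Q$ attain $\sigma_P^b(V)$, and let $h=\mathrm{Hel}(P,P')$. Then*
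$$\sigma^b_P(V)-\sigma^b_{P'}(V)\le h\sqrt{bH^2+4\operatorname{Var}_Q(V)}+3Hh^2.$$

**Lemma 3** (Absorbing the variance). *For $V\in[0,H]^{\mathcal S}$, $r\in[0,1]$ and $b\le\beta$,*
$$\varphi\big(r+\gamma\sigma^b_P(V)\big)\le r+\gamma\min\big\{\sigma^b_P(\varphi(V)),\ \overline\sigma^b_P(\varphi(V))+\alpha\beta H^2/4\big\}.$$

In Lemmas 4 and 5, $V\in\mathbb R^{\mathcal S}$ and $b\ge0$ are fixed, and $\widehat\sigma^b$ is computed from $N$ samples of $P$.

**Lemma 4** (Underestimation). *For $x\ge0$, $\ \mathbb P(\overline\sigma^b_P(V)-\widehat\sigma^b(V)\ge\lambda x)\le e^{-x}$.*

**Lemma 5** (Overestimation). *For $y\ge1$, $\ \mathbb P(\widehat\sigma^b(V)-\sigma^b_P(V)\ge\lambda y)\le2^{17}y^3e^{-y}$.*

**Lemma 6** (Sum of two errors). *Suppose $X\ge0$ and, for all $x\ge0$ and $y\ge1$,*
$$\mathbb P(X\ge x)\le e^{-x},\qquad \mathbb P(X\ge x,Y\ge y)\le2^{17}y^3e^{-x-y}.$$
*Then $\mathbb P(X+Y\ge\Lambda-4)\le e^{-L}$.*

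For each upper bound, we will show that with probability at least $1-\delta$,
$$W-V_{\widehat\pi}\le H\big(\alpha\beta H^2/4+\lambda\Lambda+\xi\big).\tag{9}$$
This implies (6). Indeed, put $\tau_0=\tau-7H$, so that $\alpha\le1/\tau_0$. Adding $V^*-W\le\alpha H^2/4$ to (9) gives
$$0\le V^*-V_{\widehat\pi}\le\frac{H(H+\beta H^2)}{4\tau_0}+\frac{H\tau_0\Lambda}{N}+\frac{7H^2\Lambda}N+H\xi.$$
By (4), each of the first two terms equals $\frac12\sqrt{(H^3+\beta H^4)\Lambda/N}$.

## B $\mathcal{SA}$-RECTANGULAR UNCERTAINTY SET

We prove Theorem 1. Omit the superscript $\rho$, and write $\mathcal T_a,\widehat{\mathcal T}_a$ for the operators of the constant action $a$. Define
$$X_s=\lambda^{-1}\big(\overline\sigma_{s,\pi^*(s)}(W)-\widehat\sigma_{s,\pi^*(s)}(W)\big)_+ .$$
If $\widehat{\mathcal T}_a\widehat V(s)\ge\widehat V(s)-\xi$, define
$$Y_{s,a}=\lambda^{-1}\big(\widehat V(s)-\xi-\mathcal T_a\widehat V(s)\big).$$
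Otherwise set $Y_{s,a}=0$. By (5), the first case applies when $a=\widehat\pi(s)$.

**Step 1: a conditional tail for $Y_{s,a}$.** This step is the residual bracketing of Zurek & Chen (2026), applied to our operator. Condition on all samples outside row $(s,a)$. For $u\in\mathbb R$, let $U_u$ be the unique solution of
$$U_u(s)=u,\qquad U_u(s')=\widehat{\mathcal T}U_u(s')\quad(s'\ne s).$$
These vectors are fixed by the conditioning. Contraction gives $\|U_u-U_{u'}\|_\infty\le|u-u'|$, and uniqueness gives $U_{\widehat V(s)}=\widehat V$. Hence
$$G(u)=\mathcal T_aU_u(s)-u\qquad\text{and}\qquad\widehat G(u)=\widehat{\mathcal T}_aU_u(s)-u$$
are continuous and decrease at rate at least $1-\gamma$.

For $y\ge1$, let $u_y$ solve $G(u_y)=-\xi-\lambda y$. This number is also fixed by the conditioning. If $Y_{s,a}\ge y$, then $G(\widehat V(s))\le G(u_y)$, so $\widehat V(s)\ge u_y$. Therefore $\widehat G(u_y)\ge\widehat G(\widehat V(s))\ge-\xi$, which forces
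$$\widehat\sigma_{s,a}(U_{u_y})-\sigma_{s,a}(U_{u_y})\ge\lambda y.$$
By Lemma 5, this event has conditional probability at most $2^{17}y^3e^{-y}$.

**Step 2: pairs of distinct rows.** If $(s',\pi^*(s'))\ne(s,a)$, then $X_{s'}$ is fixed by the conditioning in Step 1. Apply Lemmas 4 and 6 and take a union bound over at most $S^2A$ pairs. With probability at least $1-\delta$,
$$X_{s'}+Y_{s,a}\le\Lambda\quad\text{whenever }(s',\pi^*(s'))\ne(s,a).\tag{10}$$

**Step 3: only distinct rows matter.** Let $D_1=\max(W-\widehat V)$ be attained at $s_1$, and let $D_2=\max(\widehat V-V_{\widehat\pi})$ be attained at $s_2$. Put $a_1=\pi^*(s_1)$ and $a_2=\widehat\pi(s_2)$. Lemma 3 and (8) give
$$W(s_1)\le\widehat{\mathcal T}_{a_1}W(s_1)+\frac{\alpha\beta H^2}4+\lambda X_{s_1}\le\widehat V(s_1)+\gamma D_1+\frac{\alpha\beta H^2}4+\lambda X_{s_1}.$$
Similarly,
$$V_{\widehat\pi}(s_2)\ge\mathcal T_{a_2}\widehat V(s_2)-\gamma D_2=\widehat V(s_2)-\xi-\lambda Y_{s_2,a_2}-\gamma D_2.$$
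Together these yield
$$(1-\gamma)(D_1+D_2)\le\alpha\beta H^2/4+\xi+\lambda(X_{s_1}+Y_{s_2,a_2}).$$
If $(s_1,a_1)\ne(s_2,a_2)$, then (10) proves (9).

Otherwise both rows equal some $(s,a)$, and $W-V_{\widehat\pi}$ attains its maximum $D_1+D_2$ at $s$. Lemma 3 gives $W(s)\le\mathcal T_aW(s)$, while $V_{\widehat\pi}(s)=\mathcal T_aV_{\widehat\pi}(s)$. By (8), $D_1+D_2\le\gamma(D_1+D_2)$. Thus $D_1+D_2\le0$, and (9) holds again. ∎

## C $\mathcal S$-RECTANGULAR UNCERTAINTY SET

We prove Theorem 2. Assume $N\ge\Lambda$, since otherwise (6) is trivial.

**Step 1: reduction to two errors.** Taking maxima over all rows and all $b\in[0,\beta]$, define
$$\lambda X=\max\big(\overline\sigma^b_{s,a}(\widehat V)-\widehat\sigma^b_{s,a}(\widehat V)\big)_+,\qquad \lambda Y=\max\big(\widehat\sigma^b_{s,a}(\widehat V)-\sigma^b_{s,a}(\widehat V)\big)_+.$$
Let $\overline{\mathcal T}_\pi$ be (2) with $\overline\sigma$ in place of $\sigma$. For each $b\in\mathcal B$,
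$$V^*(s)\le\sum_a\pi^*(a|s)\big[R(s,a)+\gamma\sigma^{b_a}_{s,a}(V^*)\big].$$
Apply $\varphi$, Jensen's inequality and Lemma 3, and then minimize over $b$. This gives $W\le\overline{\mathcal T}_{\pi^*}W+\alpha\beta H^2/4$.

We also have $\overline{\mathcal T}_{\pi^*}\widehat V\le\widehat V+\lambda X$ and, by (5), $\mathcal T_{\widehat\pi}\widehat V\ge\widehat V-\xi-\lambda Y$. Hence (8) yields
$$W-\widehat V\le H(\alpha\beta H^2/4+\lambda X),\qquad \widehat V-V_{\widehat\pi}\le H(\xi+\lambda Y).$$
It remains to show that $X+Y\le\Lambda$ with probability at least $1-\delta$.

**Step 2: monotonicity in the samples.** Fix $U\in\mathbb R^{\mathcal S}$. Moving one sample from $x$ to a state $x'$ with $U(x')\le U(x)$ cannot increase $\widehat\sigma^b(U)$.

To see this, let $M$ be the Markov kernel that sends $x$ to $x'$ with probability $1/(N\widehat P(x))$ and otherwise stays put. The new empirical row is $\widehat PM$. Replace any feasible center $P'$ and adversarial row $Q$ by $P'M$ and $QM$. By data processing, neither divergence in (3) increases. Moreover $QMU\le QU$, which proves the claim.

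**Step 3: a grid.** Fix rows $(s_1,a_1)$ and $(s_2,a_2)$. For $i=1,2$, fix $u_i\in\{jH/N\}_{j=0}^N$ and $\sqrt{b_i}\in\{j\sqrt\beta/N\}_{j=0}^N$, with $u_1=u_2$ if $s_1=s_2$. Let $U\in[0,H]^{\mathcal S}$ solve $U(s_i)=u_i$ and $U=\widehat{\mathcal T}U$ at all other states. Condition on the samples at those other states, which fixes $U$. Put
$$\lambda X'=\big(\overline\sigma^{b_1}_{s_1,a_1}(U)-\widehat\sigma^{b_1}_{s_1,a_1}(U)\big)_+,\qquad \lambda Y'=\big(\widehat\sigma^{b_2}_{s_2,a_2}(U)-\sigma^{b_2}_{s_2,a_2}(U)\big)_+.$$

We claim that $\mathbb P(X'\ge x,Y'\ge y)\le\mathbb P(X'\ge x)\mathbb P(Y'\ge y)$. For distinct rows this is independence. For equal rows, order the states by $U$. By Step 2, the first event is decreasing in the samples and the second is increasing. Harris's inequality states that two such events are nonpositively correlated under a product measure on totally ordered sets (Harris, 1960).

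Lemmas 4–6 and a union bound over at most $S^2A^2(N+1)^4$ choices now give $X'+Y'\le\Lambda-4$ for all choices, with probability at least $1-\delta$.

Finally, take the rows and radii attaining $X$ and $Y$. Round the radii and the values $\widehat V(s_i)$ to the grids. Contraction gives $\|U-\widehat V\|_\infty\le H/N$. The Lipschitz bound after Lemma 1 passes to $\widehat\sigma$ and $\overline\sigma$. Each of the four functionals involved therefore changes by at most $(H+\sqrt\beta H/2)/N$, which is at most $\lambda$ because $N\ge\Lambda$. Thus $X+Y\le\Lambda$. ∎

## D LOWER BOUND

We prove Theorem 3. Since a learner may discard samples, take $N=\lfloor(1-\kappa)\beta H^4L_0/\varepsilon^2\rfloor$. By (7), $N/L_0\to\infty$.

It suffices to prove the claim along a further subsequence of any given subsequence. We may therefore assume
$$\frac{\log(S/\sqrt\delta)}{L_0}\to\theta\in[0,\tfrac12],\qquad\text{so that}\qquad\frac{\log m}{L_0}\to1-2\theta.$$

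### D.1 BERNOULLI CALIBRATION

Set $\Delta=(1+\kappa/4)\varepsilon/(\sqrt\beta H^2)$. Then
$$N\Delta^2=(\nu+o(1))L_0,\qquad\nu:=(1-\kappa)(1+\kappa/4)^2<1.$$
We choose $p_0<p_1$ with $\sqrt{p_1}-\sqrt{p_0}=\Delta$. If $\theta=0$, take $p_0=0$. If $\theta>0$, take $p_1=t^2p_0$, where $t>1$ is fixed and satisfies
$$\nu f(t)<\theta,\qquad\nu(1-f(t))<1-\theta,\qquad f(t):=\frac{t\log t-t+1}{(t-1)^2}.\tag{11}$$
Such a $t$ exists: $f$ is continuous with limits $1/2$ at $1$ and $0$ at $\infty$, so it takes values arbitrarily close to $\theta$.

For small $p$, a budget $\beta$ lets the adversary raise a Bernoulli probability $p$ exactly to $p^+=p+\sqrt{\beta p(1-p)}$. For $p=O(\varepsilon^2/(\beta H^4))$, condition (7) gives $H\sqrt{\beta p}\to0$, $p\to0$ and $p/\beta\to0$. Hence
$$C(p):=\frac{\gamma p^+}{1-\gamma+\gamma p^+}=(1+o(1))H\sqrt{\beta p}.\tag{12}$$

### D.2 CONSTRUCTION OF THE HARD MDPS

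There is an absorbing state $z$ with reward $0$. All other states have reward $1$. We use the costs $c_\pi=1-V_\pi/H$ and $c^*=1-V^*/H$, which the learner minimizes and the adversary maximizes. The cost at $z$ is $1$. Elsewhere it is $\gamma$ times the worst-case expected next cost.

Let $q=\min\{\beta,1\}/2$ and $\zeta=\gamma q/(1-\gamma+\gamma q)$. Then $1-1/(qH)\le\zeta\le\gamma$. We use three kinds of states.

**Leaves.** Each of the first $m$ actions either exits to $z$ or stays at the leaf. Any other action goes to $z$. At a *bad* leaf, all $m$ exit probabilities equal $p_1$. At a *good* leaf, one equals $p_0$ and the others equal $p_1$. The optimal costs are $C(p_1)$ and $C(p_0)$, respectively.

**Min gates.** The first action goes to a child $x$, and all others go to a child $y$. The optimal cost is $\gamma\min\{c^*(x),c^*(y)\}$.

**Max gates.** At such a state $g$, the first action goes to each of two children $x,y$ with probability $q$ and otherwise stays at $g$. All other actions go to $z$.

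Conditioning the first row on avoiding $y$ costs divergence $q/(1-q)\le\beta$. With $q'=q/(1-q)\ge q$, every policy therefore has $c_\pi(g)\ge\gamma[q'c_\pi(x)+(1-q')c_\pi(g)]$. The same holds with $y$ in place of $x$. On the other hand, absolute continuity gives $c^*(g)\le\gamma\max\{c^*(g),c^*(x),c^*(y)\}$. Thus
$$c_\pi(g)\ge\zeta\max\{c_\pi(x),c_\pi(y)\},\qquad c^*(g)\le\max\{c^*(x),c^*(y)\}.\tag{13}$$

**Median circuits.** For an absolute constant $C_0$ and every $n$, there is a network that sorts $n$ inputs using at most $C_0\log n$ layers of disjoint comparators (Ajtai et al., 1983). Let $n=2k-1$ be the largest odd integer with
$$4+2n+2C_0n\log n\le S.$$
It exists because $S\ge6$, and it satisfies $\log n=\log S-o(L_0)$.

Take two groups of $n$ leaves, numbered $0$ and $1$. Attach a sorting network to each group, replacing each comparator by a min gate and a max gate whose children are its two inputs. Let $o_j$ be the $k$-th output for group $j$, and let $\mathrm{med}_j$ be the median optimal cost of its leaves. By (7), $\zeta^{C_0\log n}\to1$. Induction over the layers gives
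$$(1-o(1))\,\mathrm{med}_j\le c^*(o_j)\le\mathrm{med}_j.\tag{14}$$

**Decision state.** Add a state $d$ and max gates $g_0,g_1$, where $g_j$ has children $o_j$ and $d$. At $d$, the first action goes to $g_0$ and all others go to $g_1$. Unused states are absorbing.

When $m=1$, each state has at most one nondeterministic row, and deterministic rows cannot be perturbed. The $\mathcal S$-rectangular set with budget $\beta$ then coincides with the $\mathcal{SA}$-rectangular set of radius $\beta$. The same analysis therefore covers both models.

**Hypotheses.** Under hypothesis $j\in\{0,1\}$, group $j$ has $k$ good leaves and the other group has $k-1$. The positions of the good leaves and of their special actions are uniformly random. Hence $\mathrm{med}_j=C(p_0)$ and $\mathrm{med}_{1-j}=C(p_1)$.

### D.3 ROBUST POLICY-LOSS GAP

Under hypothesis $j$, (13) gives $c^*(d)\le\gamma\max\{c^*(o_j),c^*(d)\}$. So $c^*(d)\le C(p_0)$.

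Suppose that $\pi$ moves from $d$ to $g_{1-j}$ with probability $\omega\ge1/2$. By (13),
$$c_\pi(d)\ge\gamma\zeta\big[\omega c_\pi(o_{1-j})+(1-\omega)c_\pi(d)\big].$$
Rearranging and using (14), we obtain
$$c_\pi(d)\ge\frac{\gamma\zeta}{2-\gamma\zeta}\,c^*(o_{1-j})\ge(1-o(1))C(p_1).$$
Since $\sqrt{p_1}=O(\Delta)$, (12) shows that the loss at $d$ is at least $(1-o(1))H^2\sqrt\beta\,\Delta$. This eventually exceeds $\varepsilon$.

An $\varepsilon$-optimal policy therefore identifies $j$. It remains to show that every test has average error greater than $\delta$ under the two hypotheses.

### D.4 TESTING REDUCTION

The exit counts at the leaves are sufficient statistics. Let $B_i=\mathrm{Bin}(N,p_i)$. Let $F_{\rm g}$ and $F_{\rm b}$ be the laws of the $m$ counts at a good and a bad leaf, with $F_{\rm g}$ averaged over the special action. Put $u=\sum\min\{F_{\rm g},F_{\rm b}\}$.

**Overlap at one leaf.** Let $r_a$ be the ratio $B_0/B_1$ evaluated at the count of action $a$. Then $F_{\rm g}/F_{\rm b}=m^{-1}\sum_ar_a$. By symmetry, we may take the first action to be the special one, so that $\mathbb Er_a=1$ for $a\ge2$. Using $\min\{1,1/v\}\ge1/(1+v)$ and then Jensen's inequality, we obtain for every count $x$
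$$u\ge\mathbb E\frac{m}{m+\sum_ar_a}\ge\mathbb E\frac m{2m+r_1}\ge\frac13\min\{B_0(x),mB_1(x)\}.\tag{15}$$

If $\theta=0$, take $x=0$. Then $B_0(0)=1$ and $mB_1(0)=e^{(1-\nu+o(1))L_0}$, so eventually $u\ge1/3$.

If $\theta>0$, take $x=\lceil N\sqrt{p_0p_1}\rceil$. The numbers $x,Np_0,Np_1$ are of order $L_0=o(N)$. Stirling's formula gives
$$-\log B_i(x)=x\log\frac{x}{Np_i}-x+Np_i+o(L_0).\tag{16}$$
This is $(\nu f(t)+o(1))L_0$ for $i=0$ and $(\nu(1-f(t))+o(1))L_0$ for $i=1$. By (11) and (15), eventually $u\ge e^{-\theta'L_0}$ for some fixed $\theta'<\theta$. Hence $nu/\sqrt\delta\to\infty$.

In both cases, since $\delta\le10^{-3}$, we eventually have
$$\min\{1,nu\}^2>8e^2\delta.\tag{17}$$

**Reduction to erasures.** Let $u'=\min\{u,1/n\}$. The laws $F_{\rm g}$ and $F_{\rm b}$ share a mixture component of weight $u'$. The data can therefore be simulated from a more informative experiment, in which each leaf's label is independently erased with probability $u'$ and otherwise revealed.

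Consider outcomes in which each group has exactly one erased label and exactly $k-1$ revealed good labels. Each such outcome has the same probability under both hypotheses. Their total probability is
$$\Big(nu'(1-u')^{n-1}\frac kn\Big)^2\ge\frac{(nu')^2}{4e^2}.$$
Every test has average error at least half of this quantity, which exceeds $\delta$ by (17). Some MDP in the support of the prior therefore has failure probability greater than $\delta$. ∎

## E THE PLUG-IN POLICY

We prove Proposition 1. Let $\ell=\log(1/\delta)$. Fix $\vartheta\in(2c/3,1)$ and a large constant $M$, and set
$$Np_0=M\ell,\qquad Np_1=\tfrac23\vartheta\ell,\qquad x=\big\lceil(\sqrt M+\sqrt{\vartheta/6})^2\ell\big\rceil,\qquad\omega=C\Big(\frac{x-1}N\Big).$$
The actions at a state $d$ lead deterministically to one of two leaves. Leaf $i$ has one action that exits to $z$ with probability $p_i$ and otherwise stays; its other actions go to $z$. Leaf $0$ has reward $1$ and leaf $1$ has reward $1-\omega$. Their optimal costs are $C(p_0)$ and $\omega+(1-\omega)C(p_1)$.

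Consider the event that leaf $0$ shows $x$ exits and leaf $1$ shows none. By the estimate (16) with $\ell$ in place of $L_0$, its probability is $e^{-(I_M+2\vartheta/3+o(1))\ell}$, where $I_M\to\vartheta/3$ as $M\to\infty$. For large $M$, this eventually exceeds $\delta$.

On this event the empirical costs are $C(x/N)>\omega$ and $\omega$, so the plug-in policy chooses leaf $1$. By (12), its loss is at least
$$\gamma H\big[\omega+(1-\omega)C(p_1)-C(p_0)\big]=(1+o(1))H^2\sqrt{\frac{\beta\ell}N}\Big(\sqrt{\frac\vartheta6}+\sqrt{\frac{2\vartheta}3}\Big).$$
The right side equals $(1+o(1))\varepsilon\sqrt{3\vartheta/(2c)}$, which eventually exceeds $\varepsilon$. ∎

## F PROOF OF LEMMAS

*Proof of Lemma 2.* Assume $h>0$. Let $Z=V\wedge\eta$ attain the maximum in Lemma 1 for $P$. Put
$$y=Z-PZ,\qquad v=\sqrt{Py^2},\qquad p=\sqrt P,\qquad e=\sqrt{P'}-p.$$
Then $|y|\le H$, $\|e\|_2=h$ and $\langle p,e\rangle=-h^2/2$. Using the same $\eta$ for $P'$, together with $\operatorname{Var}_{P'}(Z)\le P'y^2$, gives
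$$\sigma^b_P(V)-\sigma^b_{P'}(V)\le-2\langle yp,e\rangle+Hh^2+\sqrt b\,\big(\|y(p+e)\|_2-v\big).$$
Let $t=v+Hh$ and $\omega=v/t$. The inequality $x\le(x^2+t^2)/(2t)$ yields
$$\|y(p+e)\|_2-v\le\frac{H^2h^2+\langle y^2p,e\rangle}{t}=(1-\omega)Hh+\frac{\langle y^2p,e\rangle}t.$$
If $v=0$, then $yp=0$ and the lemma follows.

Otherwise put $f=\sqrt b\,y^2/v-2y$. Since $2(1-\omega)|\langle yp,e\rangle|\le2(1-\omega)vh\le2Hh^2$, we have
$$\sigma^b_P(V)-\sigma^b_{P'}(V)\le\omega\langle fp,e\rangle+(1-\omega)\sqrt b\,Hh+3Hh^2.$$
Moreover $Pf=\sqrt b\,v\ge0$ and $\langle p,e\rangle\le0$, so $\langle fp,e\rangle\le h\sqrt{\operatorname{Var}_P(f)}$. It remains to show that $\operatorname{Var}_P(f)\le bH^2+4\operatorname{Var}_Q(V)$.

Cauchy–Schwarz gives $QV\ge QZ\ge PZ-\sqrt b\,v=QV$. Equality forces $V=Z$ on the support of $Q$, and $Q=(1-\sqrt b\,y/v)P$. Therefore
$$\operatorname{Var}_Q(V)=v^2-\frac{\sqrt b\,Py^3}v-bv^2,\qquad \operatorname{Var}_P(f)=\frac{bPy^4}{v^2}-\frac{4\sqrt b\,Py^3}v+4v^2-bv^2.$$
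For independent $X,X'\sim P$, we conclude that
$$\operatorname{Var}_P(f)-4\operatorname{Var}_Q(V)=\frac{b(Py^4+3v^4)}{v^2}=b\,\frac{\mathbb E(Z(X)-Z(X'))^4}{\mathbb E(Z(X)-Z(X'))^2}\le bH^2.\qquad∎$$

*Proof of Lemma 3.* Let $Q$ attain $\sigma^b_P(\varphi(V))$, and write $\mu=\sigma^b_P(V)$. Then
$$\sigma^b_P(\varphi(V))=\varphi(QV)+\alpha\operatorname{Var}_Q(V)\ge\varphi(\mu)+\alpha\operatorname{Var}_Q(V).$$
Applying Lemma 2 to $\varphi(V)$ and optimizing over $h$ gives
$$\overline\sigma^b_P(\varphi(V))\ge\sigma^b_P(\varphi(V))-\frac{bH^2+4(1+\alpha H)^2\operatorname{Var}_Q(V)}{4(\tau-3H)}.$$
Since $\tau-3H=1/\alpha+3H\ge(1+\alpha H)^2/\alpha$, the right side is at least $\varphi(\mu)-\alpha\beta H^2/4$. Finally, convexity gives
$$\varphi(r+\gamma\mu)\le(1-\gamma)\varphi(Hr)+\gamma\varphi(\mu)\le r+\gamma\varphi(\mu).\qquad∎$$

*Proof of Lemma 4.* Write $F(P')=\sigma^b_{P'}(V)$, and let $P_1$ attain $\overline\sigma^b_P(V)$. The distribution $P_1$ is positive on the support of $P$. Otherwise, moving a small fraction $t$ toward $P$ would lower $\mathrm{Hel}^2$ by order $\sqrt t$, while raising the convex function $F$ by at most $O(t)$.

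Let $k=\sqrt{P/P_1}$ on the support of $P$, and $k=0$ elsewhere. Put $a=\sum\sqrt{PP_1}$, so that $a=P_1k=P(1/k)$ and $\mathrm{Hel}^2(P,P_1)=2-2a$. Convexity of $F$ and optimality of $P_1$ along the segment to any $P'$ give
$$F(P')\ge F(P_1)+\tau(P'k-a).$$
The inequality $\log v\le v-1$ gives $\widehat P\log k-\mathrm{KL}(\widehat P\|P')\le P'k-1$. Combining the two and minimizing over $P'$,
$$\widehat\sigma^b(V)\ge\overline\sigma^b_P(V)-\tau(1-a)+\tau\widehat P\log k.$$
Hence $\mathbb E\exp\{(\overline\sigma^b_P(V)-\widehat\sigma^b(V))/\lambda\}\le e^{N(1-a)}a^N\le1$. Markov's inequality finishes the proof. ∎

*Proof of Lemma 5.*

**Step 1: matching three moments.** Let $Q=wP$ attain $\sigma^b_P(V)$. On the support of $P$, let $\mathcal G$ be the span of the $P$-centered versions of $w$, $w^2$ and $wV$. The set $\mathcal K=\{g\in\mathcal G:g\ge-1\}$ is compact and convex. For the samples $X_1,\dots,X_N$, let $\widehat g$ maximize the concave function
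$$\ell(g)=\sum_i\log(1+g(X_i))$$
over $\mathcal K$. Since $\ell(\widehat g)\ge\ell(0)=0$, we have $1+\widehat g>0$ at every sample.

The Karush–Kuhn–Tucker conditions give a measure $\nu\ge0$ on $\{\widehat g=-1\}$ such that $P'=\widehat P/(1+\widehat g)+\nu$ annihilates $\mathcal G$; the quotient is taken to be zero off the samples. The mass of $P'$ is $P'(1+\widehat g)=1$, and $N\,\mathrm{KL}(\widehat P\|P')=\ell(\widehat g)$.

Because $P'$ and $P$ agree on $w$, $w^2$ and $wV$, the row $wP'$ is feasible for the center $P'$ and has mean $QV$. Thus
$$\widehat\sigma^b(V)\le\sigma^b_P(V)+\lambda\ell(\widehat g).$$
It suffices to bound $\mathbb P(\ell(\widehat g)\ge y)$.

**Step 2: exponential moments.** Put $D(g,g')=N\,P(\sqrt{1+g}-\sqrt{1+g'})^2$ and $D(g)=D(g,0)$. The function $D$ is convex in each argument, and $\sqrt D$ is a metric. For $g\in\mathcal K$,
$$\mathbb Ee^{\ell(g)}=1,\qquad\mathbb Ee^{\ell(g)/2}\le e^{-D(g)/2},\qquad\mathbb Ee^{-\ell(g/2)}\le e^{D(g)}.\tag{18}$$
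The first two statements follow from $Pg=0$. The third also uses
$$\frac1{1+g/2}=1-\frac g2+\frac{g^2}{2(2+g)}\le1-\frac g2+(\sqrt{1+g}-1)^2.$$

**Step 3: a local mixture.** Let $\mu$ be the uniform probability measure on the convex set $B=\{g\in\mathcal K:D(g)\le8y\}$, within its affine hull. Put $\overline\ell=\int\ell(g/2)\,d\mu(g)$. By Jensen's inequality and (18), $\mathbb P(\overline\ell<-9y)\le e^{-y}$. We work on the complementary event.

Let $t=1/(16y)$. For $g\in B$, the set $B_g=(1-t)g+(t/2)B$ lies in $B$. Since $\dim B\le3$, it has measure at least $(32y)^{-3}$. Concavity of $\ell$ and Jensen's inequality give, for $j\in\{1/2,1\}$,
$$\int_{B_g}e^{j\ell}\,d\mu\ge(32y)^{-3}\exp\big\{j[(1-t)\ell(g)-9/16]\big\}.\tag{19}$$

If $\widehat g\in B$ and $\ell(\widehat g)\ge y$, then (19) gives $\int e^\ell d\mu\ge(32y)^{-3}e^{y-5/8}$. This integral has mean one, so the event has probability at most $e^{5/8}(32y)^3e^{-y}$.

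If $\widehat g\notin B$, the segment from $0$ to $\widehat g$ contains a point $g$ with $D(g)=8y$ and $\ell(g)\ge0$. For $g'\in B_g$, convexity and the triangle inequality give $D(g,g')\le32ty\le2y$, and hence $D(g')\ge2y$. By (19),
$$\int_{\{D\ge2y\}}e^{\ell/2}d\mu\ge(32y)^{-3}e^{-9/32}.$$
By (18), this integral has mean at most $e^{-y}$. The event therefore has probability at most $e^{9/32}(32y)^3e^{-y}$.

The three probabilities sum to at most $4(32y)^3e^{-y}=2^{17}y^3e^{-y}$. ∎

*Proof of Lemma 6.* Let $z=\Lambda-4$. If $X+Y\ge z$, then either $X\ge z-2$, or $j=\lfloor X\rfloor<z-2$ and $Y\ge z-j-1\ge1$. Therefore
$$\mathbb P(X+Y\ge z)\le e^{2-z}+(z-1)2^{17}z^3e^{1-z}\le2^{19}z^4e^{-z}.$$
Since $z=L+4\log(L+30)+16\le2(L+30)$, this is at most $2^{23}e^{-16}e^{-L}\le e^{-L}$. ∎
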